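\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\gain}{gain}

\title{A short proof of the min-max theorems for inverse optimization\\ with multiple weight functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B\'erczi, Mendoza-Cadena and Varga stated min-max formulas for the smallest $\ell_1$-norm of a common modification of $k$ weight functions that makes a given $s$-$t$ path, bipartite perfect matching or arborescence optimal for all of them. We treat the three problems by one short argument that works for any set family: we dualize the definition of optimality directly. This proves the matching and arborescence theorems in full, and also gives an optimal modification for arborescences in polynomial time, which they left open. The path formula turns out to be false as printed, already on two vertices. We prove it unchanged when no arc of the given path lies on a directed cycle, and in a corrected form for all digraphs and all weights.
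\end{abstract}

\section{Introduction}

An inverse optimization problem asks how far the weights must be moved before a prescribed solution is optimal. We study the version with several weight functions, due to B\'erczi, Mendoza-Cadena and Varga~\cite{BMV}. The data are a family $\cF$ of subsets of a finite set $S$, an \emph{input solution} $F\in\cF$, and weight functions $w_1,\dots,w_k\in\R^S$. A \emph{deviation vector} $p\in\R^S$ is \emph{feasible} if $F$ minimizes each of $w_1-p,\dots,w_k-p$ over $\cF$. It is \emph{optimal} if it has the least $\ell_1$-norm among the feasible ones.

\paragraph{Previous work.}
The main results of \cite{BMV} are min-max formulas for this least norm in the cases of $s$-$t$ paths, bipartite perfect matchings and arborescences (Theorems 9, 12 and 16 there; we always refer to the arXiv version of January 2022). Each is proved separately. Optimality of $F$ is expressed through dual variables, by the theorem of Duffin, Egerv\'ary or Fulkerson. The signs of $p$ are then fixed, and in the last two cases an exchange argument confines its support to $F$. The resulting program, in $p$ and $k$ sets of dual variables, is dualized and then transformed. The same authors later considered the $\ell_\infty$-norm and the span~\cite{N1,N2}.

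More is known for $k=1$. Zhang and Liu~\cite{ZL} and Ahuja and Orlin~\cite{AO} solved inverse linear programs through complementary slackness; the dual of the inverse problem is a variant of the original problem that retains only the constraints tight at the input solution. Ahuja and Orlin also wrote one inequality for each competing solution and applied the ellipsoid method. The cones associated with these inequalities are studied in~\cite{BCZ,BR}. For arborescences, Frank and Hajdu~\cite{FH} proved a min-max formula with integral optima, which Frank and Horv\'ath~\cite{FHo} recently restated in terms of pairs of arborescences.

\paragraph{Our results.}
We take over the inequalities of Ahuja and Orlin, together with their use of the ellipsoid method. Our observation is that the dual of this exponentially large system is already the formula of \cite{BMV}, once the multipliers belonging to each $w_i$ are summed into one vector. This gives a min-max theorem for arbitrary set families in a few lines (Theorem~\ref{thm:general}). It needs no potentials or set variables, no information on the signs or support of $p$, and no problem-specific separation routine. Each application then takes one paragraph and uses the textbook description of the corresponding polytope.

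The matching and arborescence theorems follow exactly as stated in \cite{BMV}. We also obtain the polynomial algorithm for an optimal deviation vector for arborescences that was asked for there.

The path theorem cannot be proved in its printed generality, as Example~\ref{ex:counter} refutes it. Theorem~\ref{thm:path} gives the corrected formula, whose common value is the optimum of the linear program used in \cite{BMV}. It also recovers the printed statement whenever no arc of the input path lies on a directed cycle. Section~\ref{sec:cycles}, on which none of these proofs depends, explains the correction and treats the two other natural readings of the problem.

\medskip
Section~\ref{sec:prelim} lists the classical results we use, and Section~\ref{sec:general} contains the general argument. Paths, matchings and arborescences are treated in Sections~\ref{sec:path}, \ref{sec:matching} and~\ref{sec:arb}.

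\section{Preliminaries}\label{sec:prelim}

\paragraph{Basic notation.}
We write $[k]=\{1,\dots,k\}$. The characteristic vector of $X\subseteq S$ is $\chi_X$, and $x(X)=x\cdot\chi_X$ for $x\in\R^S$. Graphs and digraphs are loopless. The set of edges at a vertex $v$ is $\delta(v)$, and the set of arcs entering a vertex set $Z$ is $\delta^-(Z)$. Paths are directed and repeat no vertex, and arborescences are spanning. Arc weights are \emph{conservative} if every directed cycle has nonnegative weight. In algorithmic statements the data are rational.

\paragraph{Linear programming.}
Substituting $p=p^+-p^-$ with $p^+,p^-\ge0$ puts the duality theorem into the form below. The second assertion is the standard consequence of the ellipsoid method \cite[Theorem~6.4.9 and Lemma~6.5.15]{GLS}.

\begin{thm}\label{thm:lp}
If the finite system $Bp\ge b$ has a solution, then
\[
\min\{\|p\|_1 \mid Bp\ge b\}=\max\{\lambda\cdot b\mid \lambda\ge0,\ \|B^{\top}\lambda\|_\infty\le1\}.
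\]
Given an oracle that returns an inequality of the system violated by $p$ whenever there is one, an optimal $p$ and the nonzero entries of an optimal $\lambda$ can be found in time polynomial in the dimension of $p$ and the largest encoding length of an inequality.
\end{thm}

\paragraph{Flows, matchings and arborescences.}
Let $s\ne t$ be vertices of a digraph $D=(V,A)$. The \emph{flow equations} say that the net outflow of $x\in\R^A$ is $1$ at $s$, $-1$ at $t$ and $0$ elsewhere. A \emph{unit flow} is a nonnegative solution of them. Every unit flow decomposes into a convex combination of $s$-$t$ paths plus a nonnegative combination of directed cycles. We call $X\subseteq A$ a \emph{route} if $\chi_X$ is a unit flow, that is, if $X$ is the arc-disjoint union of an $s$-$t$ path and zero or more directed cycles.

A \emph{fractional perfect matching} of a graph is a nonnegative vector $x$ on the edges with $x(\delta(v))=1$ for every vertex $v$.

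The following are the integrality theorem for flows and the theorems of Birkhoff~\cite{Bi} and Edmonds~\cite{Ed}; see also~\cite{Sch}.

\begin{thm}\label{thm:hull}
Identify sets with their characteristic vectors.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item The convex hull of the routes is the set of unit flows $x$ with $x\le1$.
\item The convex hull of the perfect matchings of a bipartite graph is the set of its fractional perfect matchings.
\item The convex hull of the $r$-arborescences of $D$ is the set of vectors $x\ge0$ with $x(A)=|V|-1$ and $x(\delta^-(Z))\ge1$ for all nonempty $Z\subseteq V-r$.
\end{enumerate}
In each of the three families, a member of minimum weight can be found in polynomial time for arbitrary weights.
\end{thm}

\section{Relaxed solutions}\label{sec:general}

Let $\cF$ be any family and let $F\in\cF$ be the input solution. A \emph{relaxed solution} is a vector in $[0,1]^S$ of the form
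\begin{equation}\label{eq:cone}
x=\chi_F+\sum_{X\in\cF}\lambda(X)\,(\chi_X-\chi_F),\qquad\lambda\ge0.
\end{equation}
Two properties can be read off from the definition.
\begin{enumerate}[label=(R\arabic*)]
\item If a linear equation or inequality holds for all $\chi_X$ with $X\in\cF$ and is tight at $\chi_F$, then it holds for all relaxed solutions.
\item A vector $x\in[0,1]^S$ is a relaxed solution if $x$ or $(x+\chi_F)/2$ is a convex combination $\sum_{X\in\cF}\mu(X)\chi_X$. Indeed, take $\lambda=\mu$ or $\lambda=2\mu$, respectively.
\end{enumerate}
For a tuple $x=(x_1,\dots,x_k)$ of vectors in $\R^S$, the objective and the capacity constraints of \cite{BMV} are
\[
\gain(x)=\sum_{i\in[k]}\bigl(w_i(F)-w_i\cdot x_i\bigr)
\]
and
\begin{equation}\label{eq:cap}
\sum_{i\in[k]}x_i(e)\ge k-1\quad(e\in F),\qquad\quad
\sum_{i\in[k]}x_i(e)\le1\quad(e\in S-F).\tag{CAP}
\end{equation}
Both always refer to the input solution of the problem at hand.

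\begin{thm}\label{thm:general}
For any $\cF\subseteq2^S$, $F\in\cF$ and $w_1,\dots,w_k\in\R^S$,
\begin{gather*}
\min\{\|p\|_1\mid p\text{ is a feasible deviation vector}\}\\
=\max\{\gain(x)\mid x_1,\dots,x_k\text{ are relaxed solutions satisfying \eqref{eq:cap}}\}.
\end{gather*}
If arbitrary weights can be minimized over $\cF$ in polynomial time, then optimal $p$ and $x$ can be found in polynomial time.
\end{thm}

\begin{proof}
By definition, $p$ is feasible if and only if
\begin{equation}\label{eq:def}
p\cdot(\chi_F-\chi_X)\ \ge\ w_i\cdot(\chi_F-\chi_X)\qquad(i\in[k],\ X\in\cF).
\end{equation}
This system is solvable: take $p=N$ on $F$ and $p=-N$ elsewhere, with $N$ large. Give its inequalities multipliers $\lambda_i(X)\ge0$, and let $x_i$ be the vector defined by $\lambda_i$ in \eqref{eq:cone}, so that
\[
\sum_{X\in\cF}\lambda_i(X)(\chi_F-\chi_X)=\chi_F-x_i.
\]
By Theorem~\ref{thm:lp}, the minimum of $\|p\|_1$ equals the maximum of $\sum_i w_i\cdot(\chi_F-x_i)=\gain(x)$ subject to $\|\sum_i(\chi_F-x_i)\|_\infty\le1$. Each $\chi_F-x_i$ is nonnegative on $F$ and nonpositive on $S-F$, because each $\chi_F-\chi_X$ is. Hence the norm condition is precisely \eqref{eq:cap}, and it forces $x_i\in[0,1]^S$. This proves the formula.

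Minimizing each $w_i-p$ over $\cF$ finds a violated inequality of \eqref{eq:def} if there is one. So Theorem~\ref{thm:lp} yields optimal $p$ and $\lambda$ in polynomial time, and \eqref{eq:cone} yields $x$.
\end{proof}

\section{Inverse shortest path problem}\label{sec:path}

Here $D=(V,A)$ is a digraph and the input solution is an $s$-$t$ path $P$. Theorem~9 of \cite{BMV} asserts that, for conservative $w_1,\dots,w_k$,
\begin{equation}\label{eq:printed}
\begin{gathered}
\min\{\|p\|_1\mid P\text{ is a shortest $s$-$t$ path for each }w_i-p\}\\
=\max\{\gain(x)\mid x_1,\dots,x_k\text{ are unit flows satisfying \eqref{eq:cap}}\},
\end{gathered}\tag{$\star$}
\end{equation}
and that optimal $p$ and $x$ can be found in polynomial time.

\subsection{The min-max formula}

\begin{thm}\label{thm:path}
Let $w_1,\dots,w_k\in\R^A$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Without any further assumption,
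\begin{gather*}
\min\{\|p\|_1\mid P\text{ is a minimum weight route for each }w_i-p\}\\
=\max\{\gain(x)\mid x_1,\dots,x_k\text{ are unit flows satisfying $x_i\le1$ and \eqref{eq:cap}}\}.
\end{gather*}
\item If the $w_i$ are conservative and no arc of $P$ lies on a directed cycle, then \eqref{eq:printed} holds.
\end{enumerate}
In both cases, optimal $p$ and $x$ can be found in polynomial time.
\end{thm}

\begin{proof}
(a) Let $\cF$ be the family of routes. By (R1), every relaxed solution is a unit flow bounded by $1$. The converse holds by Theorem~\ref{thm:hull}(a) and (R2). Now apply Theorem~\ref{thm:general}.

(b) We show that optimal $p$ and $x$ in (a) are optimal in \eqref{eq:printed}. The bounds $x_i\le1$ are automatic: on $P$ by flow decomposition, and on $A-P$ by \eqref{eq:cap}. Every $p$ allowed in (a) is allowed in \eqref{eq:printed}, since paths are routes. Conversely, let $p$ be allowed in \eqref{eq:printed}, and replace its positive entries outside $P$ by $0$. The norm does not grow, and $P$ remains shortest because weights only rise outside $P$. Now $w_i-p\ge w_i$ on every directed cycle, so $w_i-p$ is conservative. Thus the cycles of a route cannot reduce its weight, and $P$ is a minimum weight route.
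\end{proof}

\subsection{Directed cycles through the input path}\label{sec:cycles}

Lowering weights on $P$ may create negative cycles even when every $w_i$ is conservative. In this situation \eqref{eq:printed} can fail, whether such cycles are permitted or forbidden.

\begin{ex}\label{ex:counter}
Let $V=\{s,t\}$, with arcs $e,f_1,f_2,f_3$ from $s$ to $t$ and arcs $h_1,h_2$ from $t$ to $s$. Take $P=\{e\}$, $k=3$, $w_1=0$ and $w_2=w_3=\chi_e$. The unit flows
\[
x_1=2\chi_e+\chi_{h_1},\qquad x_2=\chi_{f_1},\qquad x_3=\chi_{f_2}
\]
satisfy \eqref{eq:cap} and have gain $2$. As the weights are nonnegative, no gain exceeds $\sum_iw_i(P)=2$. So the maximum in \eqref{eq:printed} is $2$. The minimum is at most $1$, since $p=\chi_e$ makes $P$ a shortest path for all three functions.

Requiring every $w_i-p$ to be conservative does not restore equality. In that case $p(e)-p(f_j)\ge1$ for $j=1,2,3$ by $w_2$, and $-p(e)-p(h_j)\ge0$ for $j=1,2$ by $w_1$. The sum of these five inequalities gives $\|p\|_1\ge3$.

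The same computations apply after subdividing the arcs $f_j$ and $h_j$ and extending $P$ by a pendant arc of weight zero at each end. Hence parallel arcs and arcs entering the source play no essential role.
\end{ex}

\begin{rem}
The proof in \cite{BMV} begins with potentials for $w_i-p$, which exist only if $w_i-p$ is conservative, and then weakens the equations on $P$ to inequalities. The dual of the resulting program (2) of \cite{BMV} is the maximum in Theorem~\ref{thm:path}(a), so that theorem describes what the program computes. The bounds $x_i\le1$ are afterwards discarded by cancelling flow on cycles, but this can violate \eqref{eq:cap}. In Example~\ref{ex:counter}, cancelling $\{e,h_1\}$ leaves a total flow of $1<k-1$ on $e$.
\end{rem}

If negative cycles are forbidden, our argument still applies. The right formula then lets the flows take negative values on $P$.

\begin{thm}\label{thm:conservative}
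For any $w_1,\dots,w_k\in\R^A$, the minimum of $\|p\|_1$ such that each $w_i-p$ is conservative and has $P$ as a shortest $s$-$t$ path equals the maximum of $\gain(x)$ over solutions $x_1,\dots,x_k$ of the flow equations that are nonnegative on $A-P$ and satisfy $\|\sum_i(\chi_P-x_i)\|_\infty\le1$. Optimal $p$ and $x$ can be found in polynomial time.
\end{thm}

\begin{proof}
Take \eqref{eq:def} for the family of $s$-$t$ paths, and add $-p\cdot\chi_C\ge-w_i\cdot\chi_C$ for every $i$ and every directed cycle $C$. A solution is $p=-N\chi_{A-P}$ with $N$ large. As before, Theorem~\ref{thm:lp} gives the stated objective and norm condition, where now $x_i$ is a vector of the form \eqref{eq:cone} plus a nonnegative combination of cycles. Such a vector satisfies the flow equations and is nonnegative on $A-P$. Conversely, if $x_i$ has these two properties, then $\chi_P+\varepsilon(x_i-\chi_P)$ is a unit flow for small $\varepsilon>0$, and its decomposition puts $x_i$ into the required form. The Bellman--Ford algorithm serves as the oracle, since it finds a negative cycle or a shortest path.
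\end{proof}

If negative cycles are permitted and only paths compete, then the formula of Theorem~\ref{thm:general} remains valid, but the problem is hard.

\begin{prop}
Computing the minimum in \eqref{eq:printed} is NP-hard, even for $k=2$ and weights in $\{0,1\}$.
\end{prop}

\begin{proof}
It is NP-complete to decide whether a digraph $H$ has an $s_1$-$t_1$ path and an $s_2$-$t_2$ path that are vertex-disjoint~\cite{FHW}. Add to $H$ a path $P=(s,u,v,z,t)$ on new vertices, a parallel copy $g$ of $uv$, and the arcs $zu$, $ss_1$, $t_1z$, $vs_2$ and $t_2t$. Let $w_1=\chi_{sv'}$ with $v'=u$, that is, $w_1$ is $1$ on the arc $su$ and $0$ elsewhere, and let $w_2=\chi_{uv}$. An $s$-$t$ path $X$ that uses $uv$ but not $su$ must have the form
\[
(s,s_1,\dots,t_1,z,u,v,s_2,\dots,t_2,t),
\]
so it exists exactly when $H$ has the two disjoint paths.

If there is no such $X$, then $p=\chi_{uv}$ is feasible and has norm $1$. If there is one, then feasibility for $w_1$ forces $|p|$ to sum to at least $1$ over the symmetric difference of $P$ and $X$. Feasibility for $w_2$ forces the same over $\{uv,g\}$. These two sets are disjoint, so $\|p\|_1\ge2$.
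\end{proof}

\section{Inverse bipartite perfect matching problem}\label{sec:matching}

For matchings we obtain Theorem~12 of \cite{BMV} without change.

\begin{thm}[B\'erczi, Mendoza-Cadena and Varga]\label{thm:matching}
Let $M$ be a perfect matching of a bipartite graph with edge set $E$, and let $w_1,\dots,w_k\in\R^E$. Then
\[
\min\{\|p\|_1\mid M\text{ is a minimum weight perfect matching for each }w_i-p\}
\]
equals the maximum of $\gain(x)$ over fractional perfect matchings $x_1,\dots,x_k$ with $\sum_ix_i(e)\ge k-1$ for all $e\in M$. Optimal $p$ and $x$ can be found in polynomial time.
\end{thm}

\begin{proof}
By (R1), Theorem~\ref{thm:hull}(b) and (R2), the relaxed solutions are the fractional perfect matchings. Every $e\in E-M$ shares a vertex with some $f\in M$, and therefore
\begin{equation}\label{eq:redundant}
\sum_{i\in[k]}x_i(e)\le\sum_{i\in[k]}\bigl(1-x_i(f)\bigr)\le1.
\end{equation}
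Thus the first half of \eqref{eq:cap} implies the second, and Theorem~\ref{thm:general} gives the result.
\end{proof}

\begin{rem}
For routes and matchings, a linear program of polynomial size can replace the oracle. The set $K$ of all vectors of the form \eqref{eq:cone} is described by the flow or degree equations together with $x\le1$ on $F$ and $x\ge0$ on $S-F$; to see this, apply Theorem~\ref{thm:hull} to $\chi_F+\varepsilon(x-\chi_F)$. Maximize $\gain(x)$ over $K^k$ subject to \eqref{eq:cap}, and let $\gamma$ be the optimum. Let $q\ge0$ be the optimal dual variables of \eqref{eq:cap}, and put $p=q$ on $F$ and $p=-q$ elsewhere. Then $\|p\|_1+\sum_i(w_i-p)\cdot(\chi_F-x_i)\le\gamma$ on all of $K^k$. As $K$ is a cone with apex $\chi_F$, it follows that $\|p\|_1\le\gamma$ and that $p$ satisfies \eqref{eq:def}. So $p$ is optimal.
\end{rem}

\section{Inverse arborescence problem}\label{sec:arb}

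Let $F$ be an $r$-arborescence of a digraph $D=(V,A)$ in which no arc enters $r$. Let $\cZ$ consist of the sets $Z\subseteq V-r$ entered by exactly one arc of $F$. As in \cite{BMV}, a \emph{minimal fractional cover} of $\cZ$ is a nonnegative vector $x\in\R^A$ with $x(A)=|V|-1$ and $x(\delta^-(Z))\ge1$ for all $Z\in\cZ$.

The next statement is Theorem~16 of \cite{BMV}, with the computation of $p$ added. The device of adding $\chi_F$ to a cover appears in \cite[Claim~17]{BMV} and in~\cite{FHo}.

\begin{thm}\label{thm:arb}
For any $w_1,\dots,w_k\in\R^A$,
\[
\min\{\|p\|_1\mid F\text{ is a minimum weight $r$-arborescence for each }w_i-p\}
\]
equals the maximum of $\gain(x)$ over minimal fractional covers $x_1,\dots,x_k$ of $\cZ$ with $\sum_ix_i(a)\ge k-1$ for all $a\in F$. Optimal $p$ and $x$ can be found in polynomial time.
\end{thm}

\begin{proof}
By (R1), every relaxed solution is a minimal fractional cover. Conversely, let $y$ be such a cover. All $|V|-1$ singletons of $V-r$ belong to $\cZ$, so $y(\delta^-(v))=1$ for $v\ne r$, and in particular $y\le1$. Every nonempty $Z\subseteq V-r$ has $(y+\chi_F)(\delta^-(Z))\ge2$: if $Z\in\cZ$, then each summand contributes at least $1$, and otherwise $F$ alone contributes at least $2$. By Theorem~\ref{thm:hull}(c), $(y+\chi_F)/2$ is a convex combination of $r$-arborescences, so $y$ is a relaxed solution by (R2). Finally, every $e\in A-F$ has the same head as some $f\in F$, so \eqref{eq:redundant} again makes the second half of \eqref{eq:cap} redundant. Theorem~\ref{thm:general} completes the proof.
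\end{proof}

\begin{thebibliography}{99}

\bibitem{AO} R.~K. Ahuja and J.~B. Orlin. Inverse optimization. \emph{Operations Research}, 49(5):771--783, 2001.

\bibitem{BMV} K.~B\'erczi, L.~M. Mendoza-Cadena, and K.~Varga. Inverse optimization problems with multiple weight functions. arXiv:2201.03078, January 2022.

\bibitem{N1} K.~B\'erczi, L.~M. Mendoza-Cadena, and K.~Varga. Newton-type algorithms for inverse optimization I: weighted bottleneck Hamming distance and $\ell_\infty$-norm objectives. arXiv:2302.13411, 2023.

\bibitem{N2} K.~B\'erczi, L.~M. Mendoza-Cadena, and K.~Varga. Newton-type algorithms for inverse optimization II: weighted span objective. arXiv:2302.13414, 2023.

\bibitem{Bi} G.~Birkhoff. Tres observaciones sobre el \'algebra lineal. \emph{Universidad Nacional de Tucum\'an, Revista, Serie A}, 5:147--151, 1946.

\bibitem{BCZ} M.~Bodur, T.~C.~Y. Chan, and I.~Y. Zhu. Inverse mixed integer optimization: polyhedral insights and trust region methods. arXiv:2008.00301, 2020.

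\bibitem{BR} A.~Bulut and T.~K. Ralphs. On the complexity of inverse mixed integer linear optimization. arXiv:2104.09002, 2021.

\bibitem{Ed} J.~Edmonds. Optimum branchings. \emph{Journal of Research of the National Bureau of Standards}, 71B:233--240, 1967.

\bibitem{FHW} S.~Fortune, J.~Hopcroft, and J.~Wyllie. The directed subgraph homeomorphism problem. \emph{Theoretical Computer Science}, 10:111--121, 1980.

\bibitem{FH} A.~Frank and G.~Hajdu. A simple algorithm and min-max formula for the inverse arborescence problem. \emph{Discrete Applied Mathematics}, 295:85--93, 2021.

\bibitem{FHo} A.~Frank and H.~S. Horv\'ath. A simplified min-max formula for the inverse arborescence problem. arXiv:2608.02496, 2026.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{Sch} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

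\bibitem{ZL} J.~Zhang and Z.~Liu. A further study on inverse linear programming problems. \emph{Journal of Computational and Applied Mathematics}, 106:345--359, 1999.

\end{thebibliography}

\end{document}
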